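# A SHORT PROOF OF KUSHNER'S DIFFUSION LIMIT FOR THE SIGN ALGORITHM WITH SMALL CONSTANT GAIN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the scalar Robbins–Monro sign algorithm with constant gain, truncated to an interval and driven by state-dependent Markov noise. Its normalized errors converge to an Ornstein–Uhlenbeck process as the gain tends to zero. We give a short proof under Kushner's stability, mixing and continuity conditions. The continuity condition is taken to cover the sign of the noise, as it is in his proof; an example shows that the theorem is false otherwise. The proof uses one martingale decomposition, the second moment of a block of fixed length, and Lévy's characterization of Brownian motion. It includes the stationarity assertion, whose proof was omitted in the original.

## I. Introduction

A stochastic approximation with a fixed gain keeps fluctuating about the root that it seeks. Kushner [1] found the law of these fluctuations, for small gain, in a model with discontinuous dynamics and with noise that depends on the iterates. The model is

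$$X^\varepsilon_{n+1}=\Pi(X^\varepsilon_n-\varepsilon H^\varepsilon_n),\qquad H^\varepsilon_n=\operatorname{sign}[k(X^\varepsilon_n)+\xi^\varepsilon_n].\tag{1.1}$$

Here $\Pi$ is the projection onto a bounded interval $I=[x_\ell,x_u]$, the function $k$ is continuous and vanishes at an interior point $\theta$, and $\operatorname{sign}0=1$. Put $U^\varepsilon_n=(X^\varepsilon_n-\theta)/\sqrt\varepsilon$.

Under conditions (A1)–(A3) of Section III, there are $\varepsilon_0>0$ and integers $N_\varepsilon$ such that

$$\lim_{K\to\infty}\ \sup_{\varepsilon\le\varepsilon_0,\ n\ge N_\varepsilon}P\{|U^\varepsilon_n|\ge K\}=0.\tag{1.2}$$

For $n_\varepsilon\ge N_\varepsilon$, let $U^\varepsilon(t)=U^\varepsilon_{n_\varepsilon+\lfloor t/\varepsilon\rfloor}$. The main theorem of [1] says that, under (A1)–(A6), the weak limits of $U^\varepsilon(\cdot)$ solve

$$dU=-GU\,dt+\sigma\,dB,\tag{1.3}$$

with explicit constants $G$ and $\sigma$. It also says that the limit is stationary if $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$.

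The proof in [1] truncates the normalized process and adds two correction terms to each smooth test function. It then applies a convergence theorem and a tightness theorem from [2]. The now standard alternative solves a Poisson equation to turn the noise into a martingale [3]–[6]. The conditional variance of that martingale still fluctuates with the noise, and it is usually averaged by a second Poisson equation; see [3], [5, Section 4] and, recently, [7]. The papers [7], [8] obtain sharp rates for the stationary law, under different hypotheses and for noise that is not driven by the iterates. We do not seek rates.

Two observations shorten the proof.

1. After one correction, both the nonlinearity and the projection can be absorbed in a random contraction rate. This gives a single recursion, (3.3). Squaring it proves (1.2), and summing it gives the integral form of (1.3).

2. The conditional variance need not be averaged. Over a long block of fixed length, the martingale differs by a bounded amount from the plain sum of the signs. The second moment of that sum is read directly from the hypotheses, and Lévy's theorem needs nothing more.

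Thus there is no second correction, no test function expansion and no auxiliary truncation. We use no martingale central limit theorem and no result from the theory of stochastic approximation.

The individual devices are old. The martingale decomposition goes back to Gordin [9] and, for algorithms, to Métivier and Priouret (see [3]). Our series $v$ is essentially the first correction in [1]. Conditions on the conditional second moments of blocks occur in Serfling [10] and McLeish [11]. Freezing the state over a block is a standard step in direct averaging [12], and pathwise integral equations are used for constant gain algorithms in [13]. What is offered here is their combination into a short, complete proof.

*Outline of the paper.* Section II lists the textbook facts that are used. Section III states the assumptions and proves (1.2). Section IV proves the limit theorem. Theorems 2 and 3 and the assumptions are numbered as in [1].

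## II. Background on Weak Convergence

*Notation.* The arrow $\Rightarrow$ denotes weak convergence, and $D[0,\infty)$ has the Skorokhod topology. A term $o_P(1)$ tends to zero in probability as $\varepsilon\to0$, uniformly on bounded time intervals. The total variation distance is $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$.

The following facts are classical; see [14, Chapter 2] for (a) and [15, Chapters XIII and IV] for (b) and (c).

**Theorem 1.**

(a) (Burkholder) *If $D_j$ are martingale differences with $|D_j|\le c$, then $E(D_1+\dots+D_n)^4\le Cc^4n^2$, where $C$ is an absolute constant.*

(b) (Kolmogorov) *A family of continuous processes with $W(0)=0$ and $E|W(t)-W(s)|^4\le C|t-s|^2$, for a common $C$, is tight in $C[0,\infty)$.*

(c) (Lévy) *Let $B$ be continuous with $B(0)=0$. If $B(t)$ and $B(t)^2-t$ are martingales for a filtration $(\mathcal G_t)$, then $B$ is a standard Brownian motion independent of $\mathcal G_0$.*

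## III. Tightness of the Normalized Errors

*Assumptions.* We usually drop the superscript $\varepsilon$ from discrete sequences. The noise has the form $\xi_n=\phi(Z_n,X_n)$, where

$$P\{Z_n\in\cdot\mid\mathcal F_n\}=Q_{X_n}(Z_{n-1},\cdot),\qquad \mathcal F_n=\sigma(X_0,Z_{-1},\dots,Z_{n-1}).$$

The function $\phi$ and the kernel $Q$ are jointly measurable and do not depend on $\varepsilon$. The initial pair $(X_0,Z_{-1})$ is arbitrary, with $X_0\in I$. Write $E_n=E[\,\cdot\mid\mathcal F_n]$.

Let $Z_j(x)$ be the Markov chain with the fixed kernel $Q_x$, and put $\xi_j(x)=\phi(Z_j(x),x)$. The symbols $P^z$ and $E^z$ refer to this chain started at $Z_{-1}(x)=z$. For $j\ge0$ define

$$g_j(x,z)=E^z\operatorname{sign}[k(x)+\xi_j(x)],\qquad s_j=\operatorname{sign}\xi_j(\theta).$$

The constant $M$ below does not depend on $x\in I$ or on $z$.

**(A1)** There is a function $\bar g$ with $\sum_{j\ge0}|g_j(x,z)-\bar g(x)|\le M$.

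**(A2)** $\bar g(\theta)=0$ and $G=\bar g'(\theta)>0$. Outside each neighborhood of $\theta$, the function $\bar g(x)\operatorname{sign}(x-\theta)$ has a positive lower bound.

**(A3)** The functions $g_j(\cdot,z)$ and $\bar g$ are differentiable, and $\sum_{j\ge0}|\partial_xg_j(x,z)-\bar g'(x)|\le M$.

**(A4)** The $P^z$-law of $(Z_0(x),\operatorname{sign}\xi_0(x))$ is continuous in total variation at $x=\theta$, uniformly in $z$.

**(A5)** $P^z\{|\xi_0(x)|\le b\}\to0$ as $b\to0$, uniformly in $z$ and in $x$ near $\theta$.

**(A6)** There are numbers $q(i)$ with $\sum_{i\ge1}|q(i)|<\infty$ and $\sum_{0\le j<l}|E^zs_js_l-q(l-j)|\le M$.

These are the conditions of [1], with the parts that we do not need left out. In the notation used there, $Z_n=\hat\xi_n$, $g_j(x,z)=2P(z,j+1,K(x)|x)-1$ and $\bar g(x)=2P(K(x)|x)-1$.

*A note on (A4).* In [1] this condition is written for $Z_0(x)$ alone. It is applied, just before equation (4.7) there, with $\operatorname{sign}\xi_n$ treated as a function of $Z_n$ alone. In that case the two forms agree.

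Our form also follows from the printed one and (A5) whenever $b(x)=\sup_z|\phi(z,x)-\phi(z,\theta)|\to0$ as $x\to\theta$. Indeed, the signs of $\phi(z,x)$ and $\phi(z,\theta)$ can differ only if $|\phi(z,\theta)|\le b(x)$. If nothing is assumed about the dependence of the sign on $x$, the limit theorem is false; see Remark 2.

From now on we translate so that $\theta=0$. All $O(\cdot)$ bounds are deterministic and uniform in $n$, and $C$ denotes a constant that may change from line to line.

**Theorem 2.** *Assume (A1)–(A3). There are positive constants $\gamma,\varepsilon_0,C$ such that*

$$E(U^\varepsilon_n)^2\le C(1+\varepsilon^{-1}e^{-2\gamma\varepsilon n}),\qquad \varepsilon\le\varepsilon_0,\ n\ge0.$$

*In particular, (1.2) holds with $N_\varepsilon=\lceil\log(1/\varepsilon)/(2\gamma\varepsilon)\rceil$.*

**Proof.** *Part 1. The recursion.* Put

$$v(x,z)=\sum_{j\ge0}[g_j(x,z)-\bar g(x)],\qquad v_n=v(X_n,Z_{n-1}).$$

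By (A1), $|v|\le M$. By (A3), $v$ is $M$-Lipschitz in $x$. The Markov property gives $Q_xg_j=g_{j+1}$, so $Q_xv=v-g_0+\bar g$ by dominated convergence. Since $E_nH_n=g_0(X_n,Z_{n-1})$, the bounded, $\mathcal F_{n+1}$-measurable variables

$$D_n=H_n-\bar g(X_n)+v(X_n,Z_n)-v_n$$

satisfy $E_nD_n=0$. Since $|X_{n+1}-X_n|\le\varepsilon$,

$$H_n=\bar g(X_n)+D_n+v_n-v_{n+1}+O(\varepsilon).\tag{3.1}$$

Write (1.1) as $X_{n+1}=X_n-\varepsilon(H_n+p_n)$, where $p_n$ accounts for the projection. Let $\rho=\frac12\min(|x_\ell|,x_u)$ and $\varepsilon\le\rho$. Then $|p_n|\le1$, $p_nX_n\ge0$, and $p_n=0$ when $|X_n|\le\rho$. Define

$$a_n=\frac{\bar g(X_n)+p_n}{X_n},$$

with $a_n=G$ if $X_n=0$. By (A2), the bound $|\bar g|\le1$ and the boundedness of $I$, there are constants $\gamma$ and $L$ with

$$0<\gamma\le a_n\le L,\qquad\text{and}\qquad a_n\to G\ \text{ as }X_n\to0,\ \text{uniformly in }n,\varepsilon.\tag{3.2}$$

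By (3.1), the corrected iterate $Y_n=X_n-\varepsilon v_n$ satisfies

$$Y_{n+1}=Y_n-\varepsilon a_nX_n-\varepsilon D_n+O(\varepsilon^2).\tag{3.3}$$

*Part 2. The second moment.* All the variables in (3.3) are bounded, and $X_n=Y_n+O(\varepsilon)$. Squaring gives

$$Y_{n+1}^2=(1-2\varepsilon a_n)Y_n^2-2\varepsilon Y_nD_n+O(\varepsilon^2).$$

As $Y_n$ is $\mathcal F_n$-measurable, $EY_{n+1}^2\le(1-2\gamma\varepsilon)EY_n^2+C\varepsilon^2$. For small $\varepsilon$, iteration yields $EY_n^2\le C(e^{-2\gamma\varepsilon n}+\varepsilon)$. Finally, $X_n^2\le2Y_n^2+2M^2\varepsilon^2$. Q.E.D.

## IV. The Diffusion Limit

Put

$$\sigma^2=1+2\sum_{i\ge1}q(i).$$

Equation (4.5) below shows that this number is nonnegative.

**Theorem 3.** *Assume (A1)–(A6). Let $N_\varepsilon$ be any integers satisfying (1.2), and let $n_\varepsilon\ge N_\varepsilon$.*

(i) *Every sequence $\varepsilon\to0$ has a subsequence along which $U^\varepsilon(0)$ converges in law. Along any such subsequence, $U^\varepsilon(\cdot)\Rightarrow U(\cdot)$ in $D[0,\infty)$, where $U$ solves (1.3) and the standard Brownian motion $B$ is independent of $U(0)$.*

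(ii) *If $\varepsilon(n_\varepsilon-N_\varepsilon)\to\infty$, then $U^\varepsilon(\cdot)$ converges weakly, as $\varepsilon\to0$, to the stationary solution of (1.3).*

**Proof.** The first statement of (i) follows from (1.2). In Parts 1–3 we renumber time so that $n_\varepsilon$ becomes $0$.

*Part 1. Reduction to the martingale.* Let $W^\varepsilon$ be the piecewise linear process with $W^\varepsilon(\varepsilon n)=-\sqrt\varepsilon\sum_{0\le j<n}D_j$. Then

$$E|W^\varepsilon(t)-W^\varepsilon(s)|^4\le C|t-s|^2.\tag{4.1}$$

For $|t-s|\le\varepsilon$ this holds because the slopes are $O(\varepsilon^{-1/2})$. Otherwise, round $s$ and $t$ to the grid and use Theorem 1(a). By Theorem 1(b), the pairs $(U^\varepsilon(0),W^\varepsilon)$ are tight.

Sum (3.3) and divide by $\sqrt\varepsilon$. On each interval $[0,T]$,

$$U^\varepsilon(t)=U^\varepsilon(0)-\int_0^ta_{\lfloor s/\varepsilon\rfloor}U^\varepsilon(s)\,ds+W^\varepsilon(t)+O(\sqrt\varepsilon).$$

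Since $|a_n|\le L$, Gronwall's inequality shows that $\sup_{t\le T}|U^\varepsilon(t)|$ is bounded in probability. Hence

$$\max_{0\le n\le T/\varepsilon}|X_n|\to0\quad\text{in probability}.\tag{4.2}$$

By (3.2), we may therefore replace $a_{\lfloor s/\varepsilon\rfloor}$ by $G$ in the integral, at a cost of $o_P(1)$.

The equation $y(t)=w(t)-G\int_0^ty(s)\,ds$ has the unique locally bounded solution

$$y(t)=\Gamma w(t):=w(t)-G\int_0^te^{-G(t-s)}w(s)\,ds.$$

The map $\Gamma$ is linear, and $\sup_{[0,T]}|\Gamma w|\le2\sup_{[0,T]}|w|$. Thus

$$U^\varepsilon(t)=e^{-Gt}U^\varepsilon(0)+\Gamma W^\varepsilon(t)+o_P(1).\tag{4.3}$$

*Part 2. The variance of a block.* Write $\Delta_n=D_n+\dots+D_{n+m-1}$. We claim that for each $\delta>0$ there are an integer $m$ and an $r>0$ such that, for all $n$ and all $\varepsilon\le r$,

$$|E_n\Delta_n^2-m\sigma^2|\le\delta m\quad\text{on }\{|X_n|\le r\}.\tag{4.4}$$

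Compare $\Delta_n$ with the sums $S=H_n+\dots+H_{n+m-1}$ and $S_*=s_0+\dots+s_{m-1}$. Expanding the square and using (A6), we get, uniformly in $z$,

$$\frac1mE^zS_*^2=1+2\sum_{i=1}^{m-1}\Big(1-\frac im\Big)q(i)+O\Big(\frac1m\Big)\longrightarrow\sigma^2\qquad(m\to\infty).\tag{4.5}$$

Let $\Lambda_x(z,\cdot)$ be the law of $(Z_n,H_n)$ given $X_n=x$ and $Z_{n-1}=z$. We have $H_n=\operatorname{sign}\xi_n$ unless $|\xi_n|\le|k(X_n)|$. So (A4) and (A5) give

$$\omega(h):=\sup_{|x|\le h,\ z}\|\Lambda_x(z,\cdot)-\Lambda_0(z,\cdot)\|\to0\qquad(h\to0).$$

Given $m$, choose $r\le m^{-2}$ with $\omega(r+mr)\le m^{-3}$. Suppose that $|X_n|\le r$ and $\varepsilon\le r$. Throughout the block, $|X_j|\le r+mr\le2/m$. This has two consequences.

- Replace the $m$ transitions of the block by $\Lambda_0$, one at a time, starting with the last. Each replacement changes the law of the signs by at most $m^{-3}$ in total variation. Since $0\le S^2\le m^2$, we get $|E_nS^2-E^zS_*^2|\le1$, where $z=Z_{n-1}$.

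- Sum (3.1) over the block and use $|\bar g(x)|\le C|x|$. The terms $v_j$ telescope, so $|\Delta_n-S|\le C$, with $C$ independent of $m$.

By the triangle inequality in conditional $L^2$,

$$\big|(E_n\Delta_n^2)^{1/2}-(E^zS_*^2)^{1/2}\big|\le C+1.$$

Divide by $\sqrt m$ and use (4.5). For large $m$ this gives (4.4).

*Part 3. The limit is Brownian.* Let $(U(0),W)$ be a weak limit of $(U^\varepsilon(0),W^\varepsilon)$ along a sequence $\varepsilon\to0$. Fix $s<t$. Let $F$ be a continuous function of $U(0)$ and $W|_{[0,s]}$ with $|F|\le1$, and let $F^\varepsilon$ be the same function of $U^\varepsilon(0)$ and $W^\varepsilon$. Then $F^\varepsilon$ is $\mathcal F_i$-measurable, where $i=\lceil s/\varepsilon\rceil$.

Fix $\delta$, and take $m$ and $r$ from (4.4). Let $J$ consist of the first $\lfloor(t-s)/(m\varepsilon)\rfloor$ terms of the sequence $i,i+m,i+2m,\dots$. Then

$$W^\varepsilon(t)-W^\varepsilon(s)=A^\varepsilon+O(m\sqrt\varepsilon),\qquad A^\varepsilon=-\sqrt\varepsilon\sum_{n\in J}\Delta_n.$$

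The blocks are martingale differences. Hence $EF^\varepsilon A^\varepsilon=0$, and the cross terms in $EF^\varepsilon(A^\varepsilon)^2$ vanish. By (4.4) and the bound $|\Delta_n|\le Cm$,

$$\begin{aligned}\big|EF^\varepsilon\big[(A^\varepsilon)^2-\varepsilon m|J|\sigma^2\big]\big|&\le\varepsilon\sum_{n\in J}E\,|E_n\Delta_n^2-m\sigma^2|\\&\le(t-s)\Big(\delta+Cm\,P\Big\{\max_{0\le n\le t/\varepsilon}|X_n|>r\Big\}\Big).\end{aligned}$$

Let $\varepsilon\to0$. The probability tends to zero by (4.2), $\varepsilon m|J|\to t-s$, and (4.1) supplies uniform integrability. Then let $\delta\to0$. We obtain

$$EF\,[W(t)-W(s)]=0,\qquad EF\,\big[(W(t)-W(s))^2-\sigma^2(t-s)\big]=0.$$

So $W(t)$ and $W(t)^2-\sigma^2t$ are martingales for the filtration generated by $U(0)$ and $W$. By Theorem 1(c), $W=\sigma B$ with $B$ independent of $U(0)$. (If $\sigma=0$, then $W=0$ and any independent $B$ will do.)

It follows that $W^\varepsilon\Rightarrow\sigma B$ as $\varepsilon\to0$. Moreover, $(U^\varepsilon(0),W^\varepsilon)\Rightarrow(U(0),\sigma B)$ along any sequence on which $U^\varepsilon(0)$ converges in law. By (4.3) and the continuity of $\Gamma$, along such a sequence $U^\varepsilon(\cdot)$ converges weakly to

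$$e^{-Gt}U(0)+\sigma\Gamma B(t)=e^{-Gt}U(0)+\sigma\int_0^te^{-G(t-s)}\,dB(s).$$

This is the solution of (1.3), and (i) is proved.

*Part 4. Stationarity.* Return to the original numbering and fix $T$. Under the hypothesis of (ii), $n'_\varepsilon=n_\varepsilon-\lfloor T/\varepsilon\rfloor$ is at least $N_\varepsilon$ for small $\varepsilon$. Apply (4.3) and Part 3 with $n'_\varepsilon$ as the starting time. This gives

$$U^\varepsilon_{n_\varepsilon}-e^{-GT}U^\varepsilon_{n'_\varepsilon}\Rightarrow\zeta_T,\qquad \zeta_T\sim\mathcal N\Big(0,\frac{\sigma^2}{2G}(1-e^{-2GT})\Big).$$

For every 1-Lipschitz function $f$ with $|f|\le1$, therefore,

$$\limsup_{\varepsilon\to0}|Ef(U^\varepsilon_{n_\varepsilon})-Ef(\zeta_T)|\le\sup_{\varepsilon\le\varepsilon_0,\ n\ge N_\varepsilon}E\min\{2,e^{-GT}|U^\varepsilon_n|\}.$$

By (1.2), the right side tends to zero as $T\to\infty$. Thus $U^\varepsilon_{n_\varepsilon}\Rightarrow\mathcal N(0,\sigma^2/(2G))$, which is the invariant law of (1.3). Now (ii) follows from (i). Q.E.D.

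**Remark 1.** Condition (A6) was used only to obtain (4.5). Theorem 3 therefore holds if (A6) is replaced by the assumption that $m^{-1}E^z(s_0+\dots+s_{m-1})^2$ converges to a constant $\sigma^2$, uniformly in $z$.

**Remark 2.** The sign cannot be left out of (A4). Let $\eta_n$ be independent standard normal variables. Take $I=[-1,1]$, $k(x)=x$, $Z_n=(\eta_{n-1},\eta_n)$ and

$$\xi_n=\eta_{n-1}+c(X_n)\eta_n,\qquad c(0)=1,\quad c(x)=-1\ \text{ for }x\ne0.$$

The kernel $Q_x$ does not depend on $x$. Neither does the $P^z$-law of $\xi_j(x)$: for $z=(z_1,z_2)$ it is $\mathcal N(z_2,1)$ if $j=0$, and $\mathcal N(0,2)$ if $j\ge1$. The noise at a fixed $x$ is 1-dependent. So all the conditions hold if (A4) is imposed on $Z_0(x)$ alone.

At $x=0$, consecutive noise terms have correlation $1/2$. Hence $q(1)=\frac2\pi\arcsin\frac12=\frac13$, the other $q(i)$ vanish, and the formula gives $\sigma^2=5/3$.

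Now take $X_0=1$ and $\varepsilon$ irrational. The iterates lie in $\pm1+\varepsilon\mathbb Z$ and never equal $0$. They coincide with the iterates of the model with $c\equiv-1$. Theorem 3 applies to that model, so the true limit has $\sigma^2=1/3$.

**Remark 3.** The untruncated algorithm, left open in [1], is handled by the same recursion. Let $I=\mathbb R$, suppose that the assumptions hold on all of $\mathbb R$, and let $\sup_\varepsilon E\cosh X^\varepsilon_0<\infty$. Then (3.3) holds with $a_nX_n=\bar g(X_n)$, so $Y_{n+1}-Y_n=O(\varepsilon)$.

Put $V(x)=\cosh x-1=\sinh x\tanh(x/2)$. By (A2), $\bar g(x)/\tanh(x/2)\ge\beta$ for some $\beta>0$, that is, $\bar g(x)V'(x)\ge\beta V(x)$. Both $|V'|$ and $V''$ are at most $1+V$. Taylor's formula and $X_n=Y_n+O(\varepsilon)$ give, for small $\varepsilon$,

$$E_nV(Y_{n+1})\le(1-\beta\varepsilon)V(Y_n)+C\varepsilon^2(1+V(Y_n))\le(1-\beta\varepsilon/2)V(Y_n)+C\varepsilon^2.$$

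Since $x^2\le2V(x)$, Theorem 2 follows by iteration. The proof of Theorem 3 is unchanged, since it does not use the lower bound $\gamma$ in (3.2).
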